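\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bA}{\mathbf{A}}
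\newcommand{\bO}{\mathbf{0}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\btau}{\boldsymbol{\tau}}
\allowdisplaybreaks

\title{Dynamic Constrained Stabilization on the $n$-sphere with General Kinematic Planners and a Sharp Input Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stabilization of a second-order system on the $n$-sphere that must avoid a nonempty closed set of arbitrary shape.
Given a continuously differentiable kinematic planner, we construct a static feedback under which the velocity tracking error decays monotonically and exponentially, and which is safe and almost globally asymptotically stabilizing if and only if the planner is.
This removes the boundary smoothness, strict repulsion, chain recurrence, eigenvalue and boundedness hypotheses of a recent theorem of Sawant and Tayebi. An example shows that their control law cannot cover this class of planners.
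A second feedback gives up velocity tracking and needs only a continuous almost globally stabilizing planner. Its input never exceeds the squared initial speed divided by twice the initial clearance, plus an arbitrarily small prescribed margin.
The factor one half is optimal as soon as the unsafe set is a $\mathcal{C}^2$ domain near one boundary point.
Suitable planners exist whenever the free space is connected. For $n\geq2$ and finitely many disjoint closed star-shaped constraints, we give one explicitly, with no further separation or smoothness condition.
Both feedbacks are adapted to rigid-body attitude dynamics.
\end{abstract}

\section{Introduction}

The pointing direction of a rigid body is a point of the $2$-sphere, and its full attitude can be represented on the $3$-sphere.
Pointing restrictions thus lead to stabilization problems on the $n$-sphere with a forbidden region.
A common approach is to design a velocity field, called a kinematic planner, that solves the first-order problem, and then to convert it into an acceleration feedback.
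The conversion is delicate. A transient velocity error may cause a collision, or may prevent convergence from a set of initial states of positive measure.

In \cite{arslan} and \cite{isleyen}, planners are extended to higher-order robot models by reference governors, which add a controller state and require a safe initialization.
In \cite{bubble}, barrier functions keep a second-order system safe under input limits, without a convergence guarantee.
In \cite{welde}, almost global stability is shown to pass to certain cascades when the chain recurrent set of the driven subsystem consists of hyperbolic equilibria.
In \cite{kvalheim}, the velocity tracking law of \cite{koditschek} with a large constant gain is shown to make every trajectory approach a trajectory of the first-order system. That result concerns compact manifolds without constraints. For a $\mathcal{C}^1$ field it provides a continuous conjugacy, which need not preserve sets of measure zero.

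The closest work is that of Sawant and Tayebi \cite{source}, which builds on their kinematic design \cite{kinematic} and has a Euclidean counterpart in \cite{euclid}.
In \cite[Theorem 1]{source}, a damping gain that grows near the constraints yields safety for every initial velocity, together with almost global asymptotic stability.
The constraints must have $\mathcal{C}^2$ boundaries. The planner must be $\mathcal{C}^1$, bounded and strictly repulsive near the constraints, and its chain recurrent set must consist of finitely many equilibria satisfying eigenvalue conditions.
The explicit planner for star-shaped constraints also requires them to be well separated.
Smoothness, separation and input limits are the three issues left open in \cite{source}.

In this work, we address all three, and we reduce the dynamical hypotheses on the planner to the requirement that it solve the first-order problem.
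For any nonempty closed unsafe set and any $\mathcal{C}^1$ planner, Theorem \ref{thm:tracking} gives a feedback that has all four properties in \cite[Theorem 1]{source} exactly when the planner is safe and almost globally stabilizing.
Theorem \ref{thm:bounded} treats merely continuous planners, and replaces velocity tracking by an explicit input bound.
Proposition \ref{prop:sharp} shows that its leading coefficient is optimal if the unsafe set is a $\mathcal{C}^2$ domain near some boundary point.
Section \ref{sec:explicit} supplies planners that need no separation condition.

The main idea is to make a look-ahead point, which is an explicit function of the state, follow the planner exactly after a finite braking phase. No robustness of the planner is then needed.
A point of the form position plus a multiple of velocity is familiar from legged locomotion, as the capture point \cite{pratt}.
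The feedforward term is that of \cite{koditschek,source}, and damping inversely proportional to the clearance appears in \cite{source,euclid,smaili}.

\section{Notations and preliminaries}\label{sec:notations}

Let $\Sn$, $n\geq1$, be the unit sphere of $\R^{n+1}$. The matrix $\bP(\bx)=\mathbf{I}-\bx\bx^\top$ projects onto the tangent space $\mathsf{T}_{\bx}\Sn$.
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced operator norm, $D$ for the differential, and $\nabla$ for the gradient. Smooth means $\mathcal{C}^\infty$.

\noindent{\bf Spherical distance:} We write $\theta(\bx,\by)=\arccos(\bx^\top\by)$.
If $\bx\in\Sn$ and $\|\bp-\bx\|<1$, then the angle between $\bx$ and $\bp$ is acute and its sine is at most $\|\bp-\bx\|$. Hence
\begin{equation}\label{eq:angle}
\theta(\bx,\bp/\|\bp\|)\leq2\|\bp-\bx\|.
\end{equation}

\noindent{\bf Star-shaped sets:} As in \cite{source}, a subset of $\Sn$ is star-shaped about one of its points $\bg$ if it omits $-\bg$ and contains the shortest arc from $\bg$ to each of its points.

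\noindent{\bf Safety and stability:} All vector fields below are continuous. A solution always means a forward maximal solution in the state space, and it need not be unique. If its interval of existence $[0,T)$ is bounded, then it leaves every compact subset of the state space.
A system is \emph{safe} if all its solutions exist in the state space for all $t\geq0$.
Given a target equilibrium, the \emph{exceptional set} consists of the initial states from which some solution has $T<\infty$ or does not converge to the target.
A Lyapunov stable target is \emph{almost globally asymptotically stable} (AGAS) if the exceptional set is null, that is, of Lebesgue measure zero. It is \emph{globally asymptotically stable} (GAS) if that set is empty.

\noindent{\bf Null sets:} We use two standard facts.
\begin{itemize}
\item[N1] The preimage of a null set under the time-$t$ map of a locally Lipschitz vector field is null. Indeed, this map has a locally Lipschitz inverse.
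\item[N2] If $Y$ is a surjective $\mathcal{C}^1$ submersion, then $Y^{-1}(\cB)$ is null if and only if $\cB$ is null. Indeed, $Y$ is a projection in suitable local coordinates, and Fubini's theorem applies.
\end{itemize}

\section{Problem statement}\label{sec:problem}

We work with the model of \cite{source},
\begin{equation}\label{eq:system}
\dot\bx=\bP(\bx)\bv,\qquad\dot\bv=\bu,
\end{equation}
where $\bx\in\Sn$ and $\bv,\bu\in\R^{n+1}$.
The unsafe set $\cU$ is any nonempty closed subset of $\Sn$, and the target $\bx_d$ lies in the free space $\cM=\Sn\setminus\cU$.
The state $\bxi=(\bx,\bv)$ ranges over $\cM\times\R^{n+1}$.
The clearance
\[
d(\bx)=\min_{\bq\in\cU}\theta(\bx,\bq)\in(0,\pi],\qquad\bx\in\cM,
\]
is $1$-Lipschitz with respect to $\theta$. Along a $\mathcal{C}^1$ curve it therefore satisfies $|\dot d|\leq\|\dot\bx\|$ almost everywhere.

\begin{definition}
A \emph{planner} is a continuous tangent vector field $\bnu$ on $\cM$ with $\bnu(\bx_d)=\bO$. It is \emph{admissible} if the system
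\begin{equation}\label{eq:planner}
\dot\bx=\bnu(\bx),\qquad\bx\in\cM,
\end{equation}
is safe and $\bx_d$ is AGAS for it.
\end{definition}

In \cite{source}, $\cU$ has finitely many components with $\mathcal{C}^2$ boundaries, and five conditions are imposed on the planner:
\begin{itemize}
\item[V1] Near $\cU$, it increases the separation from $\cU$ at a rate bounded below by a positive constant.
\item[V2] Its chain recurrent set consists of finitely many equilibria.
\item[V3] It is of class $\mathcal{C}^1$.
\item[V4] Its linearization is Hurwitz at $\bx_d$, and has an eigenvalue with positive real part at every other equilibrium.
\item[V5] It is bounded.
\end{itemize}
Such a planner is admissible \cite[Remark 1]{source}. With $d$ as the separation function, the control law of \cite{source} reads
\begin{equation}\label{eq:old}
\bu=-k_d\beta(d(\bx))(\bv-\bnu(\bx))+D\bnu(\bx)\bP(\bx)\bv,
\end{equation}
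where $k_d>0$ and $\beta$ is a positive $\mathcal{C}^1$ function with $\beta(d)=1/d$ on some interval $(0,\epsilon_1]$.

This law has two limitations. First, from rest near $\cU$ it demands the input $k_d\bnu/d$, which under V1 is unbounded as $d\to0$. Second, it can fail for an admissible planner, however it is tuned.

\begin{proposition}\label{prop:counter}
Let $n=2$, $\cU=\{\bx\in\mathbb{S}^2\mid x_3\leq0\}$ and $\bx_d=\be_3=[0,0,1]^\top$. The planner
\begin{equation}\label{eq:counter}
\bnu(\bx)=x_3(1-2x_1^2)\bP(\bx)\be_3-x_1\big(x_2^2+e^{-4/x_3^2}\big)^{1/4}\,\be_3\times\bx
\end{equation}
is smooth and bounded on $\cM$, is safe, and makes $\bx_d$ GAS.
Nevertheless, for every choice of $k_d$ and $\beta$, the exceptional set of the closed-loop system \eqref{eq:system}, \eqref{eq:old} contains a nonempty open set.
\end{proposition}
\begin{proof}See Appendix \ref{app:counter}.\end{proof}

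We seek continuous static feedback laws that make \eqref{eq:system} safe and $(\bx_d,\bO)$ AGAS, and that meet one of two further objectives:
\begin{enumerate}
\item For every admissible $\mathcal{C}^1$ planner, $\|\bv-\bnu(\bx)\|$ decays monotonically and exponentially.
\item For every admissible planner, the input obeys an explicit bound in terms of the initial speed and clearance.
\end{enumerate}

\section{Generic feedback control design}\label{sec:generic}

Both objectives are met by one control structure. Fix $k>0$ and set $b=200k^2$.
Let $\bff$ be a $\mathcal{C}^1$ tangent vector field on $\cM$, and let $r:\cM\to(0,\frac1{20k}]$ be smooth. Both are specified below. Define
\begin{equation}\label{eq:variables}
\bz=\bv-\bff(\bx),\qquad s=\frac{\|\bz\|}{k\,d(\bx)},\qquad E=\frac{\|\bz\|^2}{2d(\bx)},\qquad
\bp=\bx+r(\bx)\bz,\qquad\by=\frac{\bp}{\|\bp\|}.
\end{equation}
The \emph{look-ahead point} $\by$ is used only where $s\leq5/2$. There, $\|\bp-\bx\|\leq d(\bx)/8<1/2$, and \eqref{eq:angle} gives
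\begin{equation}\label{eq:close}
\|\bp\|\leq\frac32,\qquad\theta(\bx,\by)\leq\frac{\|\bz\|}{10k}\leq\frac{d(\bx)}4,\qquad
\frac34d(\bx)\leq d(\by)\leq\frac54d(\bx).
\end{equation}
In particular, $\by\in\cM$. We extend the planner to the open cone over $\cM$ by $\bF(\bq)=\|\bq\|\,\bnu(\bq/\|\bq\|)$.

The proposed control law is
\begin{equation}\label{eq:control}
\bu=D\bff(\bx)\bP(\bx)\bv+\chi(s)\bw_\ell+(1-\chi(s))\bw_b,
\end{equation}
where $\chi(s)=\min\{1,\max\{0,2-s\}\}$, and a term with zero weight is not evaluated. The braking term and the look-ahead term are
\begin{align}
\bw_b&=-(E+b)\frac{\bz}{\|\bz\|}-\frac{2\|\bff(\bx)\|}{d(\bx)}\bz,\label{eq:wb}\\
\bw_\ell&=\frac{\lambda\bF(\bp)-\bff(\bx)-(1+\dot r)\bz}{r(\bx)}-(\bx^\top\bz)\bz.\label{eq:wl}
\end{align}
Here $\dot r$ abbreviates $\nabla r(\bx)^\top\bP(\bx)\bv$, and $\lambda$ is a scalar function of the state. We consider two choices of $(\bff,r,\lambda)$.

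\noindent{\bf Tracking design:} The planner is $\mathcal{C}^1$, $\bff=\bnu$, $\lambda=1$, and $r$ satisfies
\begin{equation}\label{eq:r}
r\leq\frac1{20k+2L+4\|\bnu\|/d},\qquad\|\nabla r\|\leq\frac1{14k+2\|\bnu\|}\qquad\text{on }\cM,
\end{equation}
where $L(\bx)=\max\{\|D\bF(\bq)\|\mid\|\bq-\bx\|\leq d(\bx)/8\}$.

\noindent{\bf Bounded-input design:} The planner is continuous, and
\begin{equation}\label{eq:designB}
\bff=\bO,\qquad r=\frac1{20k},\qquad\lambda=\chi(2s)\,\frac{k\,d(\by)}{8(1+\|\bnu(\by)\|)}.
\end{equation}

In both cases \eqref{eq:control} is continuous on $\cM\times\R^{n+1}$. The second design uses no derivative of $\bnu$ or of $d$.

\begin{remark}\label{rem:r}
A function $r$ satisfying \eqref{eq:r} always exists. If $L$ and $\|\bnu\|/d$ are bounded, a small constant will do.
In general, take a smooth locally finite partition of unity $\{\rho_j\}_{j\geq1}$ on $\cM$ with compact supports.
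Since $L$ is bounded on compact subsets of $\cM$, both right-hand sides in \eqref{eq:r} exceed some $c_j>0$ on the support of $\rho_j$.
Then $r=\sum_j2^{-j}c_j\rho_j/(1+\max\|\nabla\rho_j\|)$ is smooth, positive and satisfies \eqref{eq:r}.
\end{remark}

The map $(\bx,\bv)\mapsto(\bx,\bz)$ is a $\mathcal{C}^1$ diffeomorphism that fixes $(\bx_d,\bO)$. It transforms the closed-loop system into
\begin{equation}\label{eq:closed}
\dot\bx=\bff(\bx)+\bP(\bx)\bz,\qquad\dot\bz=\chi(s)\bw_\ell+(1-\chi(s))\bw_b.
\end{equation}
The first lemma says that every solution enters the open set $\cW=\{\bxi\mid s<1\}$ before any collision, and stays there.

\begin{lemma}\label{lem:brake}
Under either design, let $\bxi$ be a closed-loop solution with interval of existence $[0,T)$. Then the following statements hold:
\begin{enumerate}
\item\label{L1} With $a=\|\bff(\bx)\|/d(\bx)$, one has $\bz^\top\dot\bz\leq-(3k+2a)\|\bz\|^2$ whenever $s\geq1/2$. Under the tracking design, this holds at all states.
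\item\label{L2} The quantity $s$ is strictly decreasing as long as $1/2<s<3$. In particular, if $s(t_0)\leq1$, then $\bxi(t)\in\cW$ for all $t\in(t_0,T)$.
\item\label{L3} There is $t_1\in[0,T)$ such that $s>1/2$ on $[0,t_1)$ and $s\leq1/2$ on $[t_1,T)$. Both $\|\bz\|$ and $E$ are nonincreasing on $[0,t_1]$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:brake}.\end{proof}

The second lemma says that, once braking has ended, the look-ahead point moves along the planner with no error term.

\begin{lemma}\label{lem:exact}
Under either design, the closed-loop solutions satisfy
\begin{equation}\label{eq:exact}
\dot\by=\lambda\,\bnu(\by)\qquad\text{whenever }s\leq1.
\end{equation}
Moreover, the map $Y:\cW\to\cM$, $Y(\bxi)=\by$, is a surjective $\mathcal{C}^1$ submersion.
\end{lemma}
\begin{proof}See Appendix \ref{app:exact}.\end{proof}

Hence the exceptional set of the closed loop is governed by that of the planner, through maps that respect null sets. This leads to the main result.

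\begin{theorem}\label{thm:tracking}
Let $\cU$ be any nonempty closed set, $\bnu$ any $\mathcal{C}^1$ planner, and $k>0$.
Under the tracking design, the closed-loop system \eqref{eq:system}, \eqref{eq:control} has unique solutions, and the following statements hold:
\begin{enumerate}
\item\label{T1} It is safe, that is, $\cM\times\R^{n+1}$ is forward invariant, if and only if \eqref{eq:planner} is safe.
\item\label{T2} Along every solution, the norm of $\bz=\bv-\bnu(\bx)$ is nonincreasing, and $\|\bz(t)\|\leq e^{-3kt}\|\bz(0)\|$.
\item\label{T3} Its equilibria are the points $(\bx,\bO)$ with $\bnu(\bx)=\bO$.
\item\label{T4} The point $(\bx_d,\bO)$ is AGAS if and only if $\bx_d$ is AGAS for \eqref{eq:planner}. The same equivalence holds for GAS.
\item\label{T5} If \eqref{eq:planner} is safe, then along every solution there is a finite time after which $\by$ solves \eqref{eq:planner} exactly, and
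\[
\theta(\bx(t),\by(t))\leq\frac{e^{-3kt}}{10k}\|\bz(0)\|,\qquad d(\bx(t))\geq\frac45d(\by(t)).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:tracking}.\end{proof}

\begin{remark}
For an admissible $\mathcal{C}^1$ planner, Claims \ref{T1}--\ref{T4} are the four conclusions of \cite[Theorem 1]{source}.
They are obtained without V1, V2, V4, V5 or any regularity of $\cU$, and Claims \ref{T1} and \ref{T4} show that admissibility is also necessary.
The planner may be unbounded. It may also have degenerate equilibria, continua of equilibria, cycles, or solutions tending to $\partial\cU$, provided that its exceptional set is null.
If its solutions are precompact in $\cM$, as they are under V1, then by Claims \ref{T2} and \ref{T5} so are the closed-loop solutions, and the input is bounded along each of them.
\end{remark}

The bounded-input design follows the paths of the planner at a reduced speed, and does not track its velocity.

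\begin{theorem}\label{thm:bounded}
Let $\cU$ be any nonempty closed set and $\bnu$ any continuous planner. Given $b>0$, let $k=\sqrt{b/200}$.
Under the bounded-input design, the following statements hold for the closed-loop system \eqref{eq:system}, \eqref{eq:control}:
\begin{enumerate}
\item\label{B1} It is safe.
\item\label{B2} For all $t\geq0$, every solution satisfies $\|\bv(t)\|\leq\max\{\|\bv(0)\|,2k\}$ and
\begin{equation}\label{eq:bound}
\|\bu(t)\|\leq\frac{\|\bv(0)\|^2}{2\,d(\bx(0))}+b.
\end{equation}
\item\label{B3} Its equilibria are the points $(\bx,\bO)$ with $\bnu(\bx)=\bO$.
\item\label{B4} If $\bx_d$ is AGAS for \eqref{eq:planner}, then $(\bx_d,\bO)$ is AGAS. The same implication holds for GAS.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:bounded}.\end{proof}

Thus an actuator limit $\bar u>b$ is respected from every initial state with $\|\bv\|^2\leq2(\bar u-b)d(\bx)$. This includes every state of rest, however close to $\cU$. The feedback does not depend on $\bar u$.

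To state a converse, call $\bq\in\partial\cU$ \emph{regular} if there are a unit vector $\be\in\mathsf{T}_{\bq}\Sn$ and $\rho\in(0,\pi/2)$ such that, with $\bg_\pm=(\cos\rho)\bq\pm(\sin\rho)\be$,
\[
\{\bx\mid\theta(\bx,\bg_+)\leq\rho\}\subset\cU,\qquad\{\bx\mid\theta(\bx,\bg_-)<\rho\}\subset\cM.
\]
Every boundary point near which $\cU$ is the region on one side of a $\mathcal{C}^2$ hypersurface is regular.

\begin{proposition}\label{prop:sharp}
Suppose that $\partial\cU$ has a regular point, and let $0<\bar u<c$.
Then there is an initial state with $\bx\in\cM$, $\bv\in\mathsf{T}_{\bx}\Sn$ and $\|\bv\|^2=2c\,d(\bx)$ from which every measurable input with $\|\bu\|\leq\bar u$ drives \eqref{eq:system} into $\cU$.
Consequently, no safe controller satisfies $\|\bu(t)\|\leq\kappa\|\bv(0)\|^2/d(\bx(0))+C$ along all solutions with constants $\kappa<1/2$ and $C$.
\end{proposition}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

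\section{Explicit feedback control design}\label{sec:explicit}

Let $n\geq2$, and let $\cU$ be the union of pairwise disjoint closed sets $\cU_1,\dots,\cU_m$, where $\cU_i$ is star-shaped about $\bg_i$.
The sets may have corners, cusps or empty interior. They may be arbitrarily close, and may hide one another from the target. Thus none of Assumptions 1--3 of \cite{source} is imposed.

We collapse each constraint to a point and move along great circles in the resulting space.
This idea is the navigation transformation of \cite{loizou,constantinou}, which descends from \cite{rimon}. The radial integral below makes it available without boundary regularity.
The resulting planner can have solutions that tend to $\partial\cU$. This is forbidden by V1, but allowed in Theorems \ref{thm:tracking} and \ref{thm:bounded}.

The stereographic chart $\Sigma_i(\bx)=\bP(\bg_i)\bx/(1+\bg_i^\top\bx)$ maps $\cU_i$ onto a compact set $\mathcal{K}_i\subset\mathsf{T}_{\bg_i}\Sn\cong\R^n$ that is star-shaped about the origin.
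Describe $\mathcal{K}_i$ as the zero set of a smooth function $\psi_i\geq0$ on $\R^n$. Every closed set has such a description \cite[Theorem 2.29]{leesmooth}. Define
\begin{equation}\label{eq:collapse}
h_i(\bq)=\int_0^1\frac{\psi_i(t\bq)}t\,dt,\qquad\Psi_i(\bq)=\alpha(h_i(\bq))\,\bq,\qquad
\mathcal{N}_i=\Sigma_i^{-1}(\{h_i\leq\delta\}).
\end{equation}
Here $\delta>0$, and $\alpha$ is a smooth nondecreasing function with $\alpha(0)=0$, $\alpha>0$ on $(0,\infty)$, and $\alpha=1$ on $[\delta,\infty)$.
Let $\Phi=\Sigma_i^{-1}\circ\Psi_i\circ\Sigma_i$ on $\mathcal{N}_i\setminus\cU_i$, and let $\Phi$ be the identity on the rest of $\cM$. The planner is
\begin{equation}\label{eq:star}
\bnu(\bx)=D\Phi(\bx)^{-1}\mathbf{X}(\Phi(\bx)),\qquad
\mathbf{X}(\bq)=\Big(\prod_{i=1}^m(1-\bg_i^\top\bq)\Big)\bP(\bq)\bx_d.
\end{equation}

\begin{lemma}\label{lem:star}
In the above setting, for all sufficiently small $\delta$, the sets $\mathcal{N}_i$ are compact, pairwise disjoint and do not contain $\bx_d$.
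For any such $\delta$, \eqref{eq:star} is a smooth admissible planner.
\end{lemma}
\begin{proof}See Appendix \ref{app:star}.\end{proof}

For other shapes, classical facts about the cut locus provide a less explicit planner.

\begin{corollary}\label{cor:general}
Let $n\geq1$, let $\cU$ be any nonempty closed set, and let $\bx_d\in\cM$.
A continuous static feedback that makes \eqref{eq:system} safe and $(\bx_d,\bO)$ AGAS exists if and only if $\cM$ is connected.
In that case a smooth admissible planner exists, and for every $b>0$ the feedback can be chosen to satisfy \eqref{eq:bound}.
\end{corollary}
\begin{proof}See Appendix \ref{app:general}.\end{proof}

\section{Application to constrained attitude stabilization}

For a rigid body the velocity is always tangent to the sphere, and only the tangential acceleration can be assigned. The relevant model is
\begin{equation}\label{eq:tangent}
\dot\bx=\bv,\qquad\dot\bv=-\|\bv\|^2\bx+\bu,\qquad\bv,\bu\in\mathsf{T}_{\bx}\Sn,
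\end{equation}
on the tangent bundle $\mathsf{T}\cM$. Since this bundle is null in $\cM\times\R^{n+1}$, it needs a separate statement.
In \eqref{eq:control}, replace the first term by $\bP(\bx)D\bff(\bx)\bv$, and replace \eqref{eq:wl} by
\begin{equation}\label{eq:wltangent}
\bw_\ell=\frac{\lambda\bP(\bx)\bF(\bp)-\bff(\bx)-(1+\dot r)\bz}{r(\bx)}-\gamma\bz,\qquad
\gamma=r(\bx)\bv^\top\bz+\lambda\bx^\top\bF(\bp).
\end{equation}

\begin{proposition}\label{prop:tangent}
With these changes, Theorems \ref{thm:tracking} and \ref{thm:bounded} hold for \eqref{eq:tangent}, with safety and null sets understood in $\mathsf{T}\cM$.
\end{proposition}
\begin{proof}See Appendix \ref{app:tangent}.\end{proof}

Below, $\bu$ is either of these feedbacks, built from an admissible planner (of class $\mathcal{C}^1$ for the tracking design). The angular velocity obeys $\bJ\dot\bom=-\bom\times\bJ\bom+\btau$, with inertia matrix $\bJ$ and torque $\btau$. The changes of variables are those of \cite[Section VI]{source}.

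\subsection{Reduced attitude}
Here $\bx\in\mathbb{S}^2$ and $\dot\bx=\bx\times\bom$. Set $\bv=\bx\times\bom$ and $\sigma=\bx^\top\bom$, so that $\bom=\sigma\bx-\bx\times\bv$.
Then $\dot\bv=\sigma\bv\times\bx-\|\bv\|^2\bx+\bx\times\dot\bom$ and $\dot\sigma=\bx^\top\dot\bom$. The torque
\[
\btau=\bom\times\bJ\bom+\bJ(\sigma\bv-\bx\times\bu-\sigma\bx)
\]
therefore yields \eqref{eq:tangent} together with the decoupled equation $\dot\sigma=-\sigma$.
By Proposition \ref{prop:tangent}, the closed loop is safe and $(\bx,\bom)=(\bx_d,\bO)$ is AGAS on $\cM\times\R^3$.

\subsection{Full attitude}
Here $\bx\in\mathbb{S}^3$ is a unit quaternion and $\dot\bx=\frac12\bA(\bx)\bom$, where the usual kinematic matrix satisfies $\bA^\top\bA=\mathbf{I}$ and $\bA\bA^\top=\bP$.
With $\bv=\frac12\bA(\bx)\bom$ one has $\dot\bv=-\|\bv\|^2\bx+\frac12\bA(\bx)\dot\bom$. The torque
\[
\btau=\bom\times\bJ\bom+2\bJ\bA(\bx)^\top\bu
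\]
therefore yields \eqref{eq:tangent}. The closed loop is again safe, and $(\bx_d,\bO)$ is AGAS on $\cM\times\R^3$.
Since $\|\bom\|=2\|\bv\|$, the bounded-input design also guarantees
\[
\|\btau(t)\|\leq\|\bJ\|\left(\frac{\|\bom(0)\|^2}{4d(\bx(0))}+\max\{\|\bom(0)\|^2,16k^2\}+2b\right).
\]
In particular, every maneuver from rest uses a torque of norm at most $3b\|\bJ\|$.

\section{Conclusion}
Making a look-ahead point follow the planner exactly transfers safety and almost global asymptotic stability from first-order to second-order dynamics on the $n$-sphere, for any nonempty closed unsafe set.
One design retains monotone velocity tracking for $\mathcal{C}^1$ planners. The other accepts continuous planners and obeys the input bound \eqref{eq:bound}.

Some limitations remain. Unlike \eqref{eq:old}, both designs evaluate the planner away from the current position, although within a quarter of the clearance.
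The optimality in Proposition \ref{prop:sharp} concerns the worst direction of the initial velocity, so we do not describe all states that are recoverable under a given input limit.
Disturbances and numerical performance have not been studied.

\appendices

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
Write $\mu=(x_2^2+e^{-4/x_3^2})^{1/4}$. This function is smooth, positive and bounded on $\cM$, and $\mu\geq|x_2|^{1/2}$. The components of \eqref{eq:counter} are
\[
\nu_1=x_1\big(\mu x_2-x_3^2(1-2x_1^2)\big),\qquad
\nu_2=-\mu x_1^2-x_2x_3^2(1-2x_1^2),\qquad
\nu_3=x_3(1-2x_1^2)(1-x_3^2).
\]

\subsubsection{The planner}
Consider a solution of \eqref{eq:planner} other than $\bx_d$. Set $\varrho=(1-x_3^2)^{1/2}\in(0,1)$ and $\sigma=x_2/\varrho\in[-1,1]$. Then
\[
\dot\sigma=-\frac{\mu x_1^2}{\varrho}\leq-|\sigma|^{1/2}x_1^2,\qquad
\frac{d}{dt}\ln\frac{\varrho}{x_3}=-1+2x_1^2.
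\]
Either $x_1\equiv0$, or $x_1$ never vanishes and $\sigma$ is strictly decreasing. In both cases,
$\int x_1^2\,dt\leq\int_{-1}^1|\sigma|^{-1/2}d\sigma=4$.
Since $\varrho/x_3=\tan\theta(\bx,\bx_d)$, we obtain
\[
\tan\theta(\bx(t),\bx_d)\leq e^{8-t}\tan\theta(\bx(0),\bx_d).
\]
Hence the planner is safe and $\bx_d$ is GAS.

\subsubsection{The closed loop}
With $\bz=\bv-\bnu(\bx)$, the system \eqref{eq:system}, \eqref{eq:old} becomes $\dot\bx=\bnu(\bx)+\bP(\bx)\bz$, $\dot\bz=-k_d\beta(d)\bz$, where $d=\arcsin x_3\geq x_3$.
Choose $h>0$ with $h\leq\min\{0.1,1/k_d\}$ and $\arcsin h\leq\epsilon_1$. The set
\[
\Omega=\big\{x_1>0,\ \ 0<x_2<0.1,\ \ 0<x_3<h,\ \ \|\bz\|<0.1,\ \ z_3<0,\ \ z_2>e^{-1/x_3^2}\big\}
\]
is open and nonempty. In $\Omega$ one has $x_1^2\geq0.98$, and therefore
\[
\dot x_3=\nu_3+z_3-x_3\bx^\top\bz\leq-\frac{x_3}2,\qquad
\frac{d}{dt}\Big(\ln z_2+\frac1{x_3^2}\Big)\geq-\frac{k_d}{x_3}+\frac1{x_3^2}\geq0.
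\]
Also, $\bz(t)$ is a decreasing positive multiple of $\bz(0)$.
So at a first exit time from $\Omega$ within the state space, all the defining inequalities remain strict, except that $x_2\in\{0,0.1\}$.
If $x_2=0$, then $\dot x_2=z_2-x_1^2e^{-1/x_3^2}>0$.
If $x_2=0.1$, then $\dot x_2\leq-0.98\sqrt{0.1}+0.001+0.1<0$.
Both are impossible at a first exit time.
A solution starting in $\Omega$ thus satisfies $x_3(t)\leq x_3(0)e^{-t/2}$ as long as it exists, and does not converge to the target.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:brake}}\label{app:brake}
Write $\zeta=\|\bz\|$ and $d=d(\bx)$. We repeatedly use
\begin{equation}\label{eq:small}
\zeta\leq2kd\leq7k\quad\text{and}\quad|\bx^\top\bz|\leq2kd\leq7k\qquad\text{when }s\leq2.
\end{equation}

\subsubsection{Proof of Claim \ref{L1}}
By \eqref{eq:closed}, it suffices to check the inequality for $\bw_b$, and for $\bw_\ell$ when $s\leq2$. For the braking term,
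\[
-\frac{\bz^\top\bw_b}{\zeta^2}=\frac{\zeta}{2d}+\frac b\zeta+2a\geq\sqrt{\frac{2b}d}+2a\geq\frac{20k}{\sqrt\pi}+2a\geq3k+2a.
\]
Now let $s\leq2$. Under the tracking design, $\bff(\bx)=\bF(\bx)$, so $\|\bF(\bp)-\bff(\bx)\|\leq Lr\zeta$.
Moreover, $|\dot r|\leq\|\nabla r\|(\|\bnu\|+7k)\leq1/2$ by \eqref{eq:r}. Using \eqref{eq:r} once more,
\[
\bz^\top\bw_\ell\leq\Big(L-\frac1{2r}+7k\Big)\zeta^2\leq-(3k+2a)\zeta^2.
\]
Under the bounded-input design, $a=0$, and \eqref{eq:close} and \eqref{eq:designB} give
\begin{equation}\label{eq:lambdaF}
\lambda\|\bF(\bp)\|\leq\frac32\cdot\frac{k\,d(\by)}8\leq\frac{kd}4.
\end{equation}
If $s\geq1/2$, the right-hand side is at most $\zeta/2$. Hence $\bz^\top\bw_\ell\leq(10k-20k+7k)\zeta^2=-3k\zeta^2$.

\subsubsection{Proof of Claim \ref{L2}}
By \eqref{eq:closed}, almost everywhere,
\begin{equation}\label{eq:ddot}
|\dot d|\leq\|\dot\bx\|\leq(a+ks)d.
\end{equation}
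Where $s>1/2$, the function $\ln s$ is locally Lipschitz in $t$. By Claim \ref{L1} it satisfies, almost everywhere,
\begin{equation}\label{eq:sdot}
\frac{d}{dt}\ln s=\frac{\dot\zeta}\zeta-\frac{\dot d}d\leq-3k-a+ks.
\end{equation}
So $s$ is strictly decreasing while $1/2<s<3$, and it cannot cross any level in $[1/2,3)$ upwards.

\subsubsection{Proof of Claim \ref{L3}}
By Claim \ref{L2}, the times at which $s>2$ form an initial interval, possibly empty. So do the times at which $s>1/2$.
When $s>2$, one has $\dot\zeta=-(E+b)-2a\zeta$, and \eqref{eq:ddot} gives, almost everywhere,
\begin{equation}\label{eq:Edot}
\dot E=\frac{\zeta\dot\zeta}d-E\frac{\dot d}d\leq-ks(E+b)-4aE+E(a+ks)\leq-bks.
\end{equation}
When $1/2<s\leq2$, the quantity $E=ks\zeta/2$ is a product of positive decreasing functions.
Hence $\zeta$ and $E$ are nonincreasing as long as $s>1/2$.

It remains to exclude that $s>1/2$ on all of $[0,T)$. Suppose that this happens.
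Integrating \eqref{eq:Edot} over the interval where $s>2$, and using $s\leq2$ afterwards, we get
\begin{equation}\label{eq:ints}
\int_0^tks\,dt'\leq2kt+\frac{E(0)}b,\qquad t<T.
\end{equation}
Integrating \eqref{eq:sdot}, and using \eqref{eq:ints} and $s(t)>1/2$, we get
\[
kt+\int_0^ta\,dt'\leq C_0:=\ln(2s(0))+\frac{E(0)}b,\qquad t<T.
\]
Thus $T$ is finite. Moreover, by \eqref{eq:ddot} and \eqref{eq:ints},
\[
\ln\frac{d(\bx(0))}{d(\bx(t))}\leq\int_0^t(a+ks)\,dt'\leq2C_0+\frac{E(0)}b.
\]
Since also $\zeta\leq\zeta(0)$, the solution stays in a compact subset of the state space. This contradicts $T<\infty$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}
If $s\leq1$, then $\dot\bz=\bw_\ell$. By \eqref{eq:wl} and \eqref{eq:closed},
\[
\dot\bp=\bff(\bx)+\bz-(\bx^\top\bz)\bx+\dot r\bz+r\bw_\ell=\lambda\bF(\bp)-(\bx^\top\bz)\bp.
\]
Now $\dot\by=\bP(\by)\dot\bp/\|\bp\|$, while $\bP(\by)\bp=\bO$ and $\bP(\by)\bF(\bp)=\|\bp\|\bnu(\by)$. This proves \eqref{eq:exact}.

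The map $Y$ is $\mathcal{C}^1$. For fixed $\bx$, it is the composition of the invertible affine map $\bv\mapsto\bp$ with the submersion $\bp\mapsto\bp/\|\bp\|$. Hence it is a submersion. It is onto because $Y(\bx,\bff(\bx))=\bx$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:tracking}}\label{app:tracking}
As functions of $(\bx,\bz)$, the term $\bw_\ell$ is locally Lipschitz on $\{s<5/2\}$, the term $\bw_b$ is locally Lipschitz on $\{s>0\}$, and $\chi(s)$ is locally Lipschitz everywhere.
So \eqref{eq:closed} is locally Lipschitz and has unique solutions. Denote its time-$t$ map by $\varphi_t$.

Claim \ref{T2} follows from Claim \ref{L1} of Lemma \ref{lem:brake}.
It forces $\bz=\bO$ at any equilibrium. On $\{\bz=\bO\}$, the system \eqref{eq:closed} reduces to $\dot\bx=\bnu(\bx)$, $\dot\bz=\bO$. This proves Claim \ref{T3}.

\subsubsection{Proof of Claims \ref{T1} and \ref{T5}}
Consider a solution that starts in $\cW$, with interval of existence $[0,T)$.
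By Lemmas \ref{lem:brake} and \ref{lem:exact}, it stays in $\cW$, and $\by$ coincides on $[0,T)$ with the solution $\bar\by$ of \eqref{eq:planner} that starts at $\by(0)$.
If $T=\infty$, then $\bar\by$ exists for all $t\geq0$.
Conversely, suppose that $\bar\by$ exists for all $t\geq0$ and that $T<\infty$.
By \eqref{eq:close}, $d(\bx)\geq\frac45\min_{[0,T]}d(\bar\by)>0$ on $[0,T)$, while $\bz$ is bounded. The solution then stays in a compact set, which is a contradiction.

Thus $T=\infty$ if and only if $\bar\by$ exists for all $t\geq0$.
Every solution enters $\cW$ by Lemma \ref{lem:brake}, and $Y$ is onto, so Claim \ref{T1} follows.
Claim \ref{T5} now follows from \eqref{eq:exact}, \eqref{eq:close} and Claim \ref{T2}.

\subsubsection{Proof of Claim \ref{T4}}
Let $\mathcal{A}$ and $\cB$ be the exceptional sets of the closed loop and of \eqref{eq:planner}, respectively.
For a solution in $\cW$ with $T=\infty$, one has $\bz\to\bO$ and $\theta(\bx,\by)\to0$. It therefore converges to $(\bx_d,\bO)$ if and only if $\by\to\bx_d$.
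Together with the previous step, this gives $\mathcal{A}\cap\cW=Y^{-1}(\cB)$.
Every solution lies in $\cW$ at some rational time, so
\[
\mathcal{A}=\bigcup_{t\in\mathbb{Q},\ t\geq0}\varphi_t^{-1}\big(Y^{-1}(\cB)\big).
\]
By N1, N2 and Lemma \ref{lem:exact}, $\mathcal{A}$ is null if and only if $\cB$ is null. Likewise, $\mathcal{A}$ is empty if and only if $\cB$ is empty.

Suppose that $\bx_d$ is Lyapunov stable for \eqref{eq:planner}.
An initial state close to $(\bx_d,\bO)$ lies in $\cW$, with $\bz(0)$ small and $\by(0)$ close to $\bx_d$.
Then $\by$ stays close to $\bx_d$, $\bz$ stays small by Claim \ref{T2}, and $\bx$ stays close to $\by$ by \eqref{eq:close}. So $(\bx_d,\bO)$ is Lyapunov stable.
The converse follows by restriction to the invariant set $\{\bz=\bO\}$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}
Here $\bz=\bv$. Fix any solution, and let $t_1$ be as in Lemma \ref{lem:brake}.

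\subsubsection{Proof of Claim \ref{B1}}
On $[t_1,T)$ one has $\|\bv\|\leq k\pi/2\leq2k$. By \eqref{eq:exact} and \eqref{eq:designB}, also $\|\dot\by\|\leq k\,d(\by)/8$. Hence
\[
d(\bx(t))\geq\tfrac45d(\by(t))\geq\tfrac45d(\by(t_1))\,e^{-k(t-t_1)/8}.
\]
If $T$ were finite, the solution would stay in a compact set. So $T=\infty$.

\subsubsection{Proof of Claim \ref{B2}}
The speed is nonincreasing on $[0,t_1]$ and at most $2k$ afterwards. This gives the first bound.
When $s\leq2$, \eqref{eq:small} and \eqref{eq:lambdaF} give
\[
\|\bw_\ell\|\leq20k\Big(\frac{kd}4+2kd\Big)+(2kd)^2\leq(45\pi+4\pi^2)k^2\leq b.
\]
Also $\|\bw_b\|=E+b$. For $t\geq t_1$, we have $\bu=\bw_\ell$, so $\|\bu(t)\|\leq b$.
For $t<t_1$, Lemma \ref{lem:brake} gives $\|\bu(t)\|\leq E(t)+b\leq E(0)+b$. This proves \eqref{eq:bound}.

\subsubsection{Proof of Claim \ref{B3}}
A constant solution has $s\leq1/2$ by Lemma \ref{lem:brake}. Then $\lambda>0$, and \eqref{eq:exact} gives $\bnu(\by)=\bO$.
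Hence $\bO=\bu=-(20k+\bx^\top\bv)\bv$. By \eqref{eq:small}, this forces $\bv=\bO$, and so $\bx=\by$.
Conversely, $\bu=\bO$ if $\bv=\bO$ and $\bnu(\bx)=\bO$.

\subsubsection{Proof of Claim \ref{B4}}
Let $t_0\leq t_1$ be the first time at which $s\leq1$. By Lemma \ref{lem:brake}, $s<1$ for $t>t_0$, and hence $\lambda>0$ there.
So $\tau(t)=\int_{t_0}^t\lambda\,dt'$ is strictly increasing. By \eqref{eq:exact},
\begin{equation}\label{eq:reparam}
\by(t)=\bar\by(\tau(t)),\qquad t\geq t_0,
\end{equation}
for some solution $\bar\by$ of \eqref{eq:planner} that starts at $\by(t_0)$.
For $t\geq t_0$ we also have $\lambda\|\bF(\bp)\|\leq\frac{3\pi}{16}k\|\bnu(\by)\|\leq k\|\bnu(\by)\|$.
With \eqref{eq:wl} and \eqref{eq:small}, this yields $\bv^\top\dot\bv\leq-13k\|\bv\|^2+20k^2\|\bnu(\by)\|\|\bv\|$. Therefore
\begin{equation}\label{eq:iss}
\|\bv(t)\|\leq e^{-13k(t-t_0)}\|\bv(t_0)\|+20k^2\int_{t_0}^te^{-13k(t-t')}\|\bnu(\by(t'))\|\,dt'.
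\end{equation}

\noindent{\bf Part 1 (stability):}
For an initial state close to $(\bx_d,\bO)$, we have $t_0=0$, and $\by(0)$ is close to $\bx_d$.
By \eqref{eq:reparam} and the stability of $\bx_d$, the point $\by$ stays close to $\bx_d$, so $\bnu(\by)$ stays small.
Then $\bv$ stays small by \eqref{eq:iss}, and $\bx$ stays close to $\by$ by \eqref{eq:close}.

\noindent{\bf Part 2 (convergence):}
Let $\cB$ be the exceptional set of \eqref{eq:planner}, and suppose that $\by(t_0)\notin\cB$.
Then $\bar\by$ converges to $\bx_d$, so its range has compact closure in $\cM$.
For $t\geq t_1$ we have $\chi(2s)=1$, so $\lambda$ is bounded below by a positive constant.
Thus $\tau(t)\to\infty$ and $\by\to\bx_d$. By \eqref{eq:iss} and \eqref{eq:close}, $\bv\to\bO$ and $\bx\to\bx_d$.

\noindent{\bf Part 3 (exceptional set):}
Let $\varphi^0_t$ be the time-$t$ map of the closed loop built from the zero planner. That system is locally Lipschitz, and it is safe by Claim \ref{B1}.
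It agrees with the actual closed loop on $\{s\geq1\}$, where the term $\lambda\bF(\bp)$ does not contribute.
Hence $\bxi(t)=\varphi_t^0(\bxi(0))$ on $[0,t_0]$.
By Lemmas \ref{lem:brake} and \ref{lem:exact} applied to the zero planner, $\varphi^0_t(\bxi(0))\in\cW$ and $Y(\varphi^0_t(\bxi(0)))=\by(t_0)$ for all $t>t_0$.
By Part 2, the exceptional set of the closed loop is therefore contained in
\[
\bigcup_{j=1}^\infty(\varphi_j^0)^{-1}\big(Y^{-1}(\cB)\big).
\]
By N1 and N2, this set is null if $\cB$ is null. It is empty if $\cB$ is empty.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
Let $\bq$ be a regular point, with associated $\be$ and $\rho$. For $0<\delta<\rho$, take
\[
\bx(0)=(\cos\delta)\bq-(\sin\delta)\be,\qquad\bv(0)=\sqrt{2c\delta}\,\big((\sin\delta)\bq+(\cos\delta)\be\big).
\]
The two caps show that $d(\bx(0))=\delta$, so this state has the required form.
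Let $\|\bu\|\leq\bar u$ and $t^*=\sqrt{2c\delta}/\bar u$. In what follows, the implied constants depend only on $c$ and $\bar u$.
On $[0,t^*]$ one has $\|\bv\|\leq2\sqrt{2c\delta}$, and hence $\|\bx-\bq\|=O(\delta)$. It follows that $\bq^\top\bx=1-O(\delta^2)$ and
\[
\be^\top\dot\bx=\be^\top\bv-(\be^\top\bx)(\bx^\top\bv)\geq\sqrt{2c\delta}-\bar ut-O(\delta^{3/2}).
\]
Integration gives $\be^\top\bx(t^*)\geq(c/\bar u-1)\delta-O(\delta^2)$. For small $\delta$, therefore,
\[
\bg_+^\top\bx(t^*)\geq\cos\rho+(c/\bar u-1)\,\delta\sin\rho-O(\delta^2)>\cos\rho,
\]
so $\bx(t^*)\in\cU$.
For the last assertion we may assume that $\kappa,C>0$. Choose $c$ so large that $\bar u=2\kappa c+C<c$, and apply the first assertion.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:star}}\label{app:star}
Since $\psi_i(\bO)=0$, the integrand in \eqref{eq:collapse} equals $\int_0^1\bq^\top\nabla\psi_i(tt'\bq)\,dt'$. Hence $h_i$ is smooth.
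Differentiation gives $\bq^\top\nabla h_i(\bq)=\psi_i(\bq)\geq0$, so $h_i$ is nondecreasing along rays from the origin.
Because $\mathcal{K}_i$ is closed and star-shaped, $h_i$ vanishes exactly on $\mathcal{K}_i$.

Let $\mathcal{O}$ be a bounded open neighborhood of $\mathcal{K}_i$. The segment from the origin to any point outside $\mathcal{O}$ meets $\partial\mathcal{O}$.
Hence $h_i\geq\min_{\partial\mathcal{O}}h_i>0$ outside $\mathcal{O}$, and $\{h_i\leq\delta\}\subset\mathcal{O}$ for small $\delta$.
The sets $\cU_i$ are compact, disjoint and omit $\bx_d$, so the first assertion follows.

Outside $\mathcal{K}_i$,
\[
\det D\Psi_i=\alpha(h_i)^{n-1}\big(\alpha(h_i)+\alpha'(h_i)\psi_i\big)>0.
\]
Each ray from the origin meets $\mathcal{K}_i$ in a closed initial segment, possibly a single point. On the rest of the ray, $\Psi_i$ preserves the direction and $\|\Psi_i\|$ increases strictly from $0$ to $\infty$.
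Thus $\Psi_i$ is a diffeomorphism from $\R^n\setminus\mathcal{K}_i$ onto $\R^n\setminus\{\bO\}$.
It fixes every point with $h_i\geq\delta$.
Consequently, $\Sigma_i^{-1}\circ\Psi_i\circ\Sigma_i$ is the identity outside $\mathcal{N}_i$, and maps $\mathcal{N}_i\setminus\cU_i$ onto $\mathcal{N}_i\setminus\{\bg_i\}$.
As the $\mathcal{N}_i$ are compact and disjoint, $\Phi$ is a smooth diffeomorphism from $\cM$ onto $\Sn\setminus\{\bg_1,\dots,\bg_m\}$ that fixes $\bx_d$.

It remains to show that $\mathbf{X}$ is admissible on this punctured sphere.
It is smooth on $\Sn$ and vanishes at each $\bg_i$, so no other solution reaches a puncture in finite time.
Solutions move along great semicircles from $-\bx_d$ to $\bx_d$, with nonincreasing distance to $\bx_d$. This gives stability.
A solution converges to $\bx_d$ unless it starts at $-\bx_d$, or on a semicircle that contains some $\bg_i\neq-\bx_d$.
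There are at most $m$ such semicircles, and they form a null set because $n\geq2$.\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:general}}\label{app:general}
A component of $\cM$ that omits $\bx_d$ is an open set from which no safe solution converges to $\bx_d$. So connectedness is necessary.

Let $\cM$ be connected. We use two classical results.
Every connected smooth manifold carries a complete Riemannian metric \cite{nomizu}.
For such a metric, the cut locus $\mathcal{Z}$ of $\bx_d$ is closed and null, and the exponential map at $\bx_d$ is a diffeomorphism from an open star-shaped neighborhood of the origin onto $\mathcal{O}=\cM\setminus\mathcal{Z}$ \cite[Theorem 10.34]{leeriem}.

Let $\mathbf{R}$ be the image on $\mathcal{O}$ of the radial field $\bq\mapsto-\bq$.
Let $\{\rho_j\}$ be a smooth locally finite partition of unity on $\mathcal{O}$ with compact supports.
Choose $c_j>0$ so that $c_j\rho_j\mathbf{R}$, extended by zero, has $\mathcal{C}^j$ norm at most $2^{-j}$ on $\Sn$.
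Then $\bnu=\sum_jc_j\rho_j\mathbf{R}$ is smooth, vanishes outside $\mathcal{O}$, and is a positive multiple of $\mathbf{R}$ on $\mathcal{O}$.

Solutions that start in $\mathcal{Z}$ are constant.
In exponential coordinates, every other solution moves towards the origin along a compact radial segment, on which the multiplier is bounded below. It therefore converges monotonically to the origin.
So $\bnu$ is admissible, and Theorem \ref{thm:bounded} provides the feedback.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:tangent}}\label{app:tangent}
The vectors $\bz$, $\bw_b$, $\bw_\ell$ and $\bu$ are now tangent at $\bx$.
Differentiating $\bx^\top\bff(\bx)=0$ gives $\bx^\top D\bff(\bx)\bv=-\bv^\top\bff(\bx)$. Hence \eqref{eq:closed} is replaced by
\[
\dot\bx=\bff(\bx)+\bz,\qquad\dot\bz=\chi(s)\bw_\ell+(1-\chi(s))\bw_b-(\bv^\top\bz)\bx.
\]
The new term is locally Lipschitz in $(\bx,\bz)$ and vanishes when $\bz=\bO$. It is orthogonal to $\bz$, so it does not contribute to $\bz^\top\dot\bz$.

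The estimates of $\bw_\ell$ in Appendices \ref{app:brake} and \ref{app:bounded} involve $\lambda\bF(\bp)-\bff(\bx)$ only through its norm, which the projection $\bP(\bx)$ does not increase.
They involve $\bx^\top\bz$ only through \eqref{eq:small}. So we must check that $|\gamma|\leq2kd$ when $s\leq2$.
Under the tracking design, $\bx^\top\bF(\bx)=0$ and $d\leq4$, so \eqref{eq:r} gives
\[
|\gamma|\leq r(\|\bnu(\bx)\|+7k+L)\|\bz\|\leq\|\bz\|\leq2kd.
\]
Under the bounded-input design, \eqref{eq:lambdaF} gives $|\gamma|\leq kd^2/5+kd/4\leq2kd$.
Thus Lemma \ref{lem:brake} and all these estimates remain valid.

When $s\leq1$, \eqref{eq:wltangent} gives
\[
\dot\bp=\bff(\bx)+(1+\dot r)\bz+r\bw_\ell-r(\bv^\top\bz)\bx=\lambda\bF(\bp)-\gamma\bp,
\]
so \eqref{eq:exact} holds.
For fixed $\bx$, the map $\bz\mapsto(\bx+r\bz)/\|\bx+r\bz\|$ is a diffeomorphism from $\mathsf{T}_{\bx}\Sn$ onto the open hemisphere centered at $\bx$. Hence $Y$ is again a surjective submersion, and Lemma \ref{lem:exact} holds as well.
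The arguments of Appendices \ref{app:tracking} and \ref{app:bounded} now apply with $\gamma$ in place of $\bx^\top\bz$.\hfill$\blacksquare$

\end{document}
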